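\documentclass{article}

\usepackage{fullpage}
\usepackage[english]{babel}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}

\title{Trembling hand perfection encodes 3SAT directly \\ (note)}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We give a short reduction from 3SAT proving Miltersen's theorem that
testing a pure Nash equilibrium for trembling hand perfection is NP-hard in
three-player strategic form games. All payoffs are $-1$, $0$ or $2$.
\end{abstract}

\section{Introduction}
A Nash equilibrium $\mu$ is \emph{trembling hand perfect} \cite{Selten} if it
is the limit of a sequence of fully mixed profiles $\sigma_k$ such that every
player's strategy in $\mu$ is a best reply to every $\sigma_k$.
Miltersen \cite{Miltersen} showed that this property is NP-hard to test in
three-player games with integer payoffs. We give a direct proof of his result,
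in the following form.

\begin{theorem}\label{main}
Given a three-player strategic form game and one of its pure Nash equilibria,
deciding whether that equilibrium is trembling hand perfect is NP-hard. This
holds even when all payoffs belong to $\{-1,0,2\}$.
\end{theorem}

The earlier proofs known to us all pass through the three-player minmax value.
Miltersen reduces from approximating this value, which Borgs \emph{et al.}\
\cite{Borgs} proved hard by a reduction from 3-coloring. Hansen \emph{et al.}\
\cite{HHMS} give a similar reduction from the clique problem. These two
reductions use a guessing game to make two players spread their probability
almost uniformly, and penalties to make their choices almost consistent.
Quantitative estimates then recover a coloring or a clique. The minmax value is
also the route to the later extensions of the theorem: to other refinements
\cite{HMS}, to $\exists\mathbb{R}$-completeness \cite{Hansen}, and to
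identical-interest games \cite[Theorem A.1]{Anagnostides}.

The proof below needs no minmax value, no gadgets for uniformity or
consistency, and no rounding estimates. It reads a truth assignment from the
trembles, calling a literal true when it is a likelier mistake than its
negation. Such an assignment is automatically consistent. Moreover, no clause
can be avoided, because the definition of perfection already gives every
literal positive probability. The only hardness result used is that of 3SAT.

We borrow from \cite{Miltersen} the extra strategy $\bot$, the two indifferent
players, and the trembles of orders $1/k$ and $1/k^2$. Games whose moves are
the clauses and literals of a formula are familiar from Koller and Megiddo
\cite{KM} and from Conitzer and Sandholm \cite{CS}. Miltersen remarks that his
argument can be adapted to \emph{proper} equilibria \cite{Myerson}. Our game
covers these too, as we check at the end of the note.

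\section{Proof}
We reduce from the following NP-complete problem \cite{Karp}.

\medskip
\noindent
3SAT: Given $n$ Boolean variables and a list of clauses, each a nonempty set of
at most three literals, decide whether some assignment makes at least one
literal in every clause true.
\medskip

From an instance of 3SAT we build a game $G$. Player 1 chooses a clause or
$\bot$. Players 2 and 3 each choose one of the $2n$ literals or $\bot$. For
every clause $C$ and every literal $\ell\in C$, Player 1 has the payoffs
\[
  u_1(C,\ell,\neg\ell)=2, \qquad u_1(C,\ell,\ell)=-1 .
\]
Every other payoff of every player is $0$. The payoff tables can be written
down in polynomial time. The profile $\mu=(\bot,\bot,\bot)$ is a pure Nash
equilibrium, since both $\mu$ and all unilateral deviations from it pay $0$.

Players 2 and 3 always receive $0$, so all their strategies are best replies.
If they use mixed strategies $x$ and $y$ respectively, then Player 1 gets $0$
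from $\bot$, and from a clause $C$ he gets
\begin{equation}\label{payoff}
  u_1(C,x,y)=\sum_{\ell\in C} x_\ell\,(2y_{\neg\ell}-y_\ell).
\end{equation}

Suppose first that there is a satisfying assignment. For each integer
$k>\max(6,2n)$, let $x=y$ put probability $1/k$ on each true literal, $1/k^2$
on each false literal, and the remainder on $\bot$. These strategies are fully
mixed and tend to $\bot$ as $k\to\infty$. Complete them to profiles
$\sigma_k$ by any fully mixed strategies of Player 1 that tend to $\bot$.
Every literal $\ell$ has $x_\ell y_{\neg\ell}=1/k^3$, and every clause $C$
contains a true literal $\ell$, for which $x_\ell y_\ell=1/k^2$. Hence
\[
  u_1(C,x,y)\le \frac{6}{k^3}-\frac{1}{k^2}<0 .
\]
So $\bot$ is the unique best reply of Player 1 to each $\sigma_k$, and $\mu$ is
trembling hand perfect.

Conversely, suppose that $\mu$ is trembling hand perfect. Then $\bot$ is a best
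reply of Player 1 to some fully mixed pair $(x,y)$, so the sum (\ref{payoff})
is at most $0$ for every clause $C$. At least one of its terms is therefore at
most $0$. As all probabilities are positive, the literal $\ell\in C$ of that
term satisfies
\[
  y_\ell\ge 2y_{\neg\ell}>y_{\neg\ell}.
\]
Set each variable $v$ to true if $y_v>y_{\neg v}$, and to false otherwise. This
makes every literal $\ell$ with $y_\ell>y_{\neg\ell}$ true, so it satisfies
every clause.

Thus $\mu$ is trembling hand perfect exactly when the instance is satisfiable,
which proves Theorem~\ref{main}. \qed

\medskip
\noindent
\emph{Remark on properness.} A fully mixed profile is
\emph{$\varepsilon$-proper} if, whenever a player's pure strategy $a$ earns
strictly less than his pure strategy $b$, the probability of $a$ is at most
$\varepsilon$ times that of $b$. A proper equilibrium is a limit of such
profiles as $\varepsilon\to0$, and is always perfect \cite{Myerson}. So if
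$\mu$ is proper, the instance is satisfiable. For the converse, take
$\sigma_k$ as above, with Player 1 playing each $a$ with probability
proportional to $k^{-r(a)}$, where $r(a)$ counts his pure strategies that earn
strictly more than $a$ against $(x,y)$. Then $\sigma_k$ is $(1/k)$-proper, and
it tends to $\mu$ because only $a=\bot$ has $r(a)=0$. Hence
Theorem~\ref{main} holds for properness as well.

\end{document}
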